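# The Exact Price of Joint Training for Conditional Generation with Triangular Transport Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional generator is often trained by producing one synthetic response for each observed condition and minimizing a divergence between the real and synthetic joint samples. Martino, Hosseini, Sagiv and Taghvaei bounded the conditional error of this procedure for a Gaussian maximum mean discrepancy (MMD), and conjectured that the curse of dimensionality in their bound is unavoidable. We prove this for every training criterion that is a function of the two samples, and we determine the minimax error of joint training up to constants. For $m$ observations, a model of $e^H$ maps, and conditionals of smoothness $\zeta$ in a $d$-dimensional condition, the error is
$$\frac Hm+\Big(\frac H{m^2}\Big)^{2\zeta/((4-2\alpha)\zeta+d)}.$$
Here $\alpha\in[0,1]$ measures how well a map is determined by its conditionals. Arbitrary maps correspond to $\alpha=0$. Monotone maps, and training with resampled noise, give the rate for $\alpha=1$, which still suffers from the curse. We also find the exact rate of the Gaussian MMD estimator. It is better than the known bound but suboptimal for $d>2\zeta$, and deleting its diagonal terms makes it optimal among all joint criteria.

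## 1. Introduction

Conditional generative models learn the conditionals $\nu(\cdot\mid y)$ of a measure $\nu$ on $\mathcal Y\times\mathcal U$ from i.i.d. pairs $(y_i,u_i)_{i\le m}$. A common approach, used by conditional and monotone GANs [18, 3] and by joint MMD methods [13], is to match the joint distribution. Martino, Hosseini, Sagiv and Taghvaei [17] asked which joint divergences then produce good conditionals. For a Gaussian MMD they proved a bound whose exponent degrades with the dimension of $y$, even for well-specified parametric models. They conjectured that this degradation cannot be removed and asked for a matching lower bound.

A lower bound for that estimator would leave open whether another kernel, a Wasserstein distance or a trained discriminator does better. We therefore address the general question: *how accurate can the conditionals be if the joint criterion is chosen in the best possible way?* The following example shows the obstruction.

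**Example 1.** Let $U\sim N(0,1)$ be independent of $Y$, so that $T^\dagger(y,v)=v$ with Gaussian noise $v$ is an exact generator. Partition $\mathcal Y$ into small cells $b$, draw independent $w_b\sim N(0,1)$ once and for all, and set
$$T(y,v)=v\cos\theta+w_b\sin\theta\qquad\text{for } y\in b,$$
where $0<\theta<\pi/2$. Every conditional of $T$ has the wrong variance. However, if no two $y_i$ share a cell, then the samples $(T^\dagger(y_i,v_i))_i$ and $(T(y_i,v_i))_i$ form an exchangeable pair. Every criterion therefore scores $T$ at least as well as $T^\dagger$ with probability at least $1/2$. Drawing twice at each $y_i$ would expose the defect.

### 1.1 Joint training of triangular maps

Fix a reference measure $\eta_{\mathcal V}$. The triangular map $(y,v)\mapsto(y,T(y,v))$ generates the conditionals $T(y,\cdot)\#\eta_{\mathcal V}$. As in [17], we assess it by the average conditional estimation error
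$$D_{\rm AC}(T)=\int \mathrm{MMD}_K^2\big(\nu(\cdot\mid y),\,T(y,\cdot)\#\eta_{\mathcal V}\big)\,\nu_{\mathcal Y}(dy).$$
Joint training draws $v_1,\dots,v_m\sim\eta_{\mathcal V}$ and minimizes, over a model $\mathcal T$, a function of the real sample $(y_i,u_i)_i$ and the synthetic sample $(y_i,T(y_i,v_i))_i$. We allow any measurable function of these two samples.

### 1.2 Overview of main results

**The minimax error of joint training.** Theorem 4.1 gives the rate displayed in the abstract, for every smoothness $\zeta>0$ and without logarithmic gaps. The curse already appears for a model with two maps, one of which is exact. It persists for smooth monotone maps. For models of polynomial size, it also persists when the noise is resampled throughout training.

**One model defeats many criteria.** For any family of at most $\exp(\sqrt M/64)$ criteria, a single model of $M$ maps forces the lower bound on all of them (Theorem 4.2).

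**An optimal criterion.** A local U-statistic attains the rate. It satisfies an oracle inequality under misspecification and does not use the density of $y$ (Theorem 4.3).

**The Gaussian joint MMD.** Theorem 5.1 gives matching upper and lower bounds for the estimator of [17].

For a well-specified model with a fixed number of maps, the rates compare as follows. The first and last rows are upper bounds from [17], with logarithms omitted. The other rows are sharp.

| Procedure | Worst-case $D_{\rm AC}$ |
|---|---|
| Gaussian joint MMD, previous bound | $m^{-2\zeta/(2\zeta+d)}$ |
| Gaussian joint MMD, exact rate | $m^{-4\zeta/(4\zeta+d)}+m^{-2\zeta/(\zeta+d)}$ |
| Best joint criterion, arbitrary maps | $m^{-4\zeta/(4\zeta+d)}$ |
| Best joint criterion, monotone maps | $m^{-1}+m^{-4\zeta/(2\zeta+d)}$ |
| Conditional criterion, $n\ge2$ draws per condition | $m^{-1}+(mn)^{-1/2}$ |

### 1.3 Outline

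- Section 2 fixes notation and states the results we quote.
- Section 3 defines the training problems and the minimax error.
- Section 4 states the results for general criteria and explains the proofs.
- Section 5 treats the Gaussian joint MMD.
- Appendices A–D contain the proofs.

### 1.4 Related literature

The closest work is [17], whose loss and smoothness condition we adopt. Other upper bounds for training with one draw per condition also have dimension-dependent exponents. These include the bound for the joint energy distance in [12] and the bound for a nearest-neighbor criterion in [5]. We know of no earlier lower bound valid for all joint criteria. Minimax bounds over full smoothness classes, such as [20], depend on the dimension because the classes are large. Our models are small, and the loss is caused by the form of the training procedure.

Adler and Öktem [1] showed two generated responses to a discriminator in order to reduce mode collapse. Conditional MMD training [13, 17] and engression [22, 4] also use at least two draws per condition. Song, Ma, Yang and Shao [23] obtained sharp, dimension-free rates for comparing generators when repeated draws are available. Our results quantify what is lost without the second draw.

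Several of our tools come from nonparametric testing. Random sign perturbations go back to Ingster [14], and collision arguments appear in Paninski [19]. Cells finer than the spacing of the data are used in functional estimation [21]. Our rate for $\alpha=0$ agrees with the squared separation rate for testing with error probability $1/M$; compare [7, 8]. Gaussian U-statistics with shrinking bandwidth are optimal tests [16], and a gap between U- and V-statistics for estimating a Stein discrepancy appears in [11].

Testing bounds do not directly give training bounds. Training has no threshold to calibrate, and all maps are scored with the same noise, so two scores can have almost the same law while one is always smaller. This coupling does improve the rate when $\alpha>0$. We handle it through exchangeability, and for monotone maps through an area-preserving involution of the square.

## 2. Preliminaries

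### 2.1 Notation and standing conventions

Let $\mathcal Y=[0,1]^d$ and $I=[-1,1]$, and let $\lambda$ be the uniform probability measure on $I$. The space $\mathcal U$ is a Borel subset of a separable Hilbert space and contains an isometric copy of $I$. The reference $\eta_{\mathcal V}$ is a nonatomic probability measure on a Polish space $\mathcal V$.

The kernel $K$ on $\mathcal U$ is characteristic, with $K(u,u)\le1$ and $|K(u,w)-K(u',w)|\le L_K\|u-u'\|$. We write $\mathcal K$ for its reproducing kernel Hilbert space and $\phi(u)=K(u,\cdot)$.

An *exact map* $T^\dagger$ satisfies $T^\dagger(y,\cdot)\#\eta_{\mathcal V}=\nu(\cdot\mid y)$. With $p$ the Lebesgue density of $\nu_{\mathcal Y}$, set
$$g_T(y)=\int\phi(T(y,v))\,\eta_{\mathcal V}(dv),\qquad \Delta_T=g_{T^\dagger}-g_T,\qquad f_T=p\,\Delta_T .$$
Then $D_{\rm AC}(T)=\int\|\Delta_T\|^2d\nu_{\mathcal Y}$. For $z=(y,u,v)\sim\nu\otimes\eta_{\mathcal V}$, the residual $\xi_T(z)=\phi(u)-\phi(T(y,v))$ satisfies $\mathbb E[\xi_T(z)\mid y]=\Delta_T(y)$.

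If $1/h$ is an integer, the *grid of side $h$* consists of $N=h^{-d}$ cubic cells $b$, and $n_b$ is the number of $y_i$ in $b$. We write $\nabla_sf=f(\cdot+s)-f$ and $r=\lceil\zeta\rceil$. The operator $\Pi$ is the $L^2(dy)$ projection onto functions that are polynomials of coordinate degree less than $r$ on each cell.

Constants $c,C>0$, and those hidden in $\asymp$, may depend on $d$, $K$ and the parameters of Assumption 3.3. They never depend on $m$, $M$ or the criterion.

### 2.2 Results quoted from the literature

**(F1) Whitney's inequality** [6, Sec. 2]. For every cell $b$ and $f\in L^2(b)$,
$$\|f-\Pi f\|^2_{L^2(b)}\le Ch^{-d}\int_{[-h,h]^d}\int_{\{y:\ y,\,y+rs\in b\}}\|\nabla_s^rf(y)\|^2\,dy\,ds .$$
The scalar statement extends to $\mathcal K$-valued $f$ by summing over an orthonormal basis.

**(F2) Negative association** [15]. Let $(n_b)$ be multinomial. If the functions $F_b\ge0$ are all nondecreasing or all nonincreasing, then $\mathbb E\prod_bF_b(n_b)\le\prod_b\mathbb EF_b(n_b)$.

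**(F3) Canonical U-statistics** ([9]; see also [10, Sec. 3.4]). Let $z_i$ be i.i.d., and let $g$ be bounded and symmetric with $\mathbb Eg(z,z_1)=0$ for all $z$. With probability at least $1-Ce^{-x}$,
$$\Big|\sum_{i\ne j\le m}g(z_i,z_j)\Big|\le C\Big(m\|g\|_{L^2}x^{1/2}+m\|g\|_{\rm op}\,x+m^{1/2}\sup_z\|g(z,\cdot)\|_{L^2}\,x^{3/2}+\|g\|_\infty x^2\Big).$$
Here $\|g\|_{\rm op}$ is the norm of the associated integral operator on $L^2$.

**(F4) Varshamov–Gilbert** [24, Lem. 2.9]. For $N\ge8$, the cube $\{\pm1\}^N$ contains at least $2^{N/8}$ points with pairwise Hamming distances at least $N/8$.

## 3. Problem setup

### 3.1 Estimating triangular maps by minimizing a joint criterion

Let $X=(y_i,u_i)_{i\le m}$ be the data and $W_T=(T(y_i,v_i))_{i\le m}$ the synthetic responses. A *joint criterion* is any measurable real function $\mathcal L(X,W)$. Examples include MMDs, Wasserstein and Sinkhorn divergences, nearest-neighbor losses, and the value of a discriminator optimized on the two samples.

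**Problem 3.1 (Frozen noise).** Find a minimizer over $\mathcal T$ of $T\mapsto\mathcal L(X,W_T)$.

This is the joint formulation of [17]. Stochastic gradient methods usually redraw the noise, and so aim at the following problem. A minibatch loss is covered by averaging it over batches.

**Problem 3.2 (Resampled noise).** Let $\mathcal L$ take values in $[0,1]$, let $\tau>0$, and put $\bar{\mathcal L}(T)=\mathbb E[\mathcal L(X,W_T)\mid X]$. Find $T\in\mathcal T$ with $\bar{\mathcal L}(T)\le\min_{\mathcal T}\bar{\mathcal L}+\tau$.

### 3.2 Assumptions and the minimax error

**Assumption 3.3.** Fix $0<\underline p\le1\le\bar p$, $\zeta>0$, $\Lambda>0$, $\alpha\in[0,1]$ and $A\ge1$. The target $\nu$, the exact map $T^\dagger$ and the model $\mathcal T$ satisfy the following.

1. *(Design)* $\underline p\le p\le\bar p$.
2. *(Smoothness)* For all $T\in\mathcal T$ and $s\in\mathbb R^d$, $\|\nabla^r_sf_T\|_{L^2(\{y:\ y,\,y+rs\in\mathcal Y\})}\le\Lambda|s|^\zeta$.
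3. *(Stability)* For all $T\in\mathcal T$, $\mathbb E\big[\|T(y,v)-T^\dagger(y,v)\|^2\wedge1\big]\le A\,D_{\rm AC}(T)^\alpha$.

For $\zeta\le1$, item 2 is implied by the $L^2$-modulus condition of [17], which extends $f_T$ by zero and integrates over $\mathbb R^d$. All our lower bound constructions satisfy that stronger version. Item 3 is vacuous for $\alpha=0$, which is the case studied in [17].

The *worst-case error* of a criterion is
$$\mathfrak R(\mathcal L)=\sup\ \mathbb E\max\{D_{\rm AC}(T):\ T\text{ solves the training problem}\}.$$
The supremum runs over all $(\nu,T^\dagger,\mathcal T)$ satisfying Assumption 3.3 with $T^\dagger\in\mathcal T$ and $|\mathcal T|\le M$. The criterion may depend on $m$, $M$, $K$ and every parameter of the assumption. Throughout, $m,M\ge2$ and $H=\log M\le m$.

## 4. Minimax error analysis of joint training

Define
$$\varrho_\alpha=\Big(\frac H{m^2}\Big)^{2\zeta/((4-2\alpha)\zeta+d)}.$$
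The *critical grid* has $1/h=\lceil\varrho_\alpha^{-1/(2\zeta)}\rceil$. Since $\varrho_\alpha^{2-\alpha+d/(2\zeta)}=H/m^2$, it satisfies
$$h^{2\zeta}\asymp\varrho_\alpha,\qquad \varrho_\alpha^{2-\alpha}\le\frac{HN}{m^2}\le2^d\varrho_\alpha^{2-\alpha},\qquad \varrho_\alpha^\alpha N\ge\frac{\varrho_\alpha^2m^2}H. \tag{4.1}$$

### 4.1 The minimax rates

**Theorem 4.1.** Suppose $H\le m^{d/(2\zeta+d)}$.

1. *(Frozen noise)* There is a constant $A_0$ such that, for Problem 3.1 and $A\ge A_0$,
$$\inf_{\mathcal L}\mathfrak R(\mathcal L)\asymp H/m+\varrho_\alpha .$$
2. *(Monotone maps)* Let $\mathcal U=\mathcal V=I$, $\eta_{\mathcal V}=\lambda$ and $K(u,u')=(1+u\wedge u')/2$. In place of stability, require that all maps be nondecreasing in $v$ and that the conditionals of $\nu$ have $\lambda$-densities in $[1/B_0,B_0]$, for a constant $B_0\ge2$. Then, for Problem 3.1,
$$\inf_{\mathcal L}\mathfrak R(\mathcal L)\asymp H/m+\varrho_1 .$$
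The same holds if the error is measured by the averaged squared Wasserstein distance $\int W_2^2(\nu(\cdot\mid y),T(y,\cdot)\#\lambda)\,\nu_{\mathcal Y}(dy)$.
3. *(Resampled noise)* Drop stability, and let $M^{-1/4}\le\tau\le H/m+\varrho_1$. Then, for Problem 3.2,
$$\inf_{\mathcal L}\mathfrak R(\mathcal L)\asymp H/m+\varrho_1 .$$

At the upper limit on $H$, all these rates equal the nonparametric rate $m^{-2\zeta/(2\zeta+d)}$. Part 3 applies, for instance, to $M=m^k$ with $k\ge4$ and optimization accuracy $\tau=m^{-k/4}$.

### 4.2 A simultaneous lower bound

**Theorem 4.2.** There are constants $c,C_0,A_0$ with the following property. Suppose $\varrho_\alpha\ge C_0H/m$ and $A\ge A_0$. Let $\nu$ be uniform on $\mathcal Y\times I$, and let $\mathfrak L$ be a family of at most $\exp(\sqrt M/64)$ joint criteria.

Then some model $\mathcal T\ni T^\dagger$ with $|\mathcal T|\le M$ satisfies Assumption 3.3 and, for every $\mathcal L\in\mathfrak L$,
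$$\mathbb P\big(\text{some solution $T$ of Problem 3.1 has }D_{\rm AC}(T)\ge c\varrho_\alpha\big)\ge1/200 .$$
For $\alpha=1$, two further statements hold.

- If $\mathcal V=I$ and $\eta_{\mathcal V}=\lambda$, the maps can be chosen $C^\infty$ with $1/2\le\partial_vT\le2$.
- The theorem also holds for Problem 3.2 with any $\tau\ge M^{-1/4}$.

The target here is fixed and may be known to the criterion. The obstruction therefore lies in the synthetic sample.

### 4.3 An optimal joint criterion

On each cell $b$ of the critical grid, let $P_b(y)\in\mathbb R^{r^d}$ list the tensor Legendre polynomials of coordinate degree less than $r$, orthonormal for the uniform probability measure on $b$. For $\zeta\le1$ we simply have $P_b\equiv1$. Put $\ell_b=\lfloor n_b/2\rfloor$ and
$$S(T)=\sum_{b:\,n_b\ge2}\frac{\ell_b}{n_b(n_b-1)}\sum_{\substack{i\ne j\\ y_i,y_j\in b}}P_b(y_i)\cdot P_b(y_j)\,\langle\xi_T(z_i),\xi_T(z_j)\rangle .$$
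Set $\mathcal L^\star(X,W_T)=S(T)/\sum_b\ell_b$, with $0/0=0$. This is a joint criterion, it is computed from values of $K$, and $|\mathcal L^\star|\le C$.

**Theorem 4.3.** Suppose Assumption 3.3 holds and $|\mathcal T|\le M$. The model need not contain $T^\dagger$. For $t>0$ and $\tau\ge0$, with probability at least $1-e^{-t}$, every $\widehat T$ that minimizes $\mathcal L^\star$ over $\mathcal T$ to within $\tau$ satisfies
$$D_{\rm AC}(\widehat T)\le C\Big(\min_{T\in\mathcal T}D_{\rm AC}(T)+\tau+(1+t)\Big(\frac Hm+\varrho_\alpha\Big)\Big).$$
For the noise-averaged criterion $\bar{\mathcal L}^\star$, the bound holds with $\alpha=1$ and without the stability condition.

**Remark 4.4 (Infinite models).** Both $\mathcal L^\star$ and $D_{\rm AC}$ are $C$-Lipschitz in the uniform norm of $T$. Theorem 4.3 therefore holds for any model with a uniform $1/m$-net of $M$ elements. For the Lipschitz parametric models of [17], $H$ is of the order of the number of parameters times $\log m$.

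**Remark 4.5 (Effective dimension).** Suppose that approximation error $\epsilon^2$ is achieved by models with $H\asymp\epsilon^{-d_*/\zeta}$, as for a structure of intrinsic dimension $d_*\le d$. Optimizing over $\epsilon$ gives the rate $m^{-2\zeta/(2\zeta+d_{\rm eff})}$, where
$$d_{\rm eff}=\max\Big\{d_*,\ \frac{d+d_*}2-\alpha\zeta\Big\}.$$
For arbitrary maps this is the mean of the ambient and intrinsic dimensions.

**Remark 4.6 (Scope).** Our lower bounds are minimax statements, so the model depends on $m$ and on the family of criteria. Some limit on that family is necessary. Following [25, 2], a criterion built from the whole model can take the form
$$\mathcal L(X,W)=\max_{T',T''\in\mathcal T}\Big|\frac1m\sum_i\big\langle g_{T'}(y_i)-g_{T''}(y_i),\,\phi(u_i)-\phi(W_i)\big\rangle\Big| .$$
By Hoeffding's inequality its error is $O(\sqrt{H/m})$ when $T^\dagger\in\mathcal T$. It requires the conditional embeddings $g_{T'}(y_i)$, which is the information that repeated draws provide. In Problem 3.2 we make no claim for $\tau<M^{-1/4}$.

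### 4.4 High-level strategy

For the lower bound we perturb $T^\dagger$ on a fraction of order $\varrho_\alpha^\alpha$ of the cells. In a cell containing one observation, the outputs of the perturbed map and of $T^\dagger$ are exchangeable. Cells with two or more observations break this symmetry, but it can be restored by a change of measure whose relative entropy is at most $H/4$. A random perturbation therefore scores as well as $T^\dagger$ with probability at least of order $M^{-1/2}$, and one of $M-1$ independent perturbations is likely to do so.

For the upper bound we condition on the cell of each observation. The effective sample size is then the number $\sum_b\ell_b$ of disjoint pairs that share a cell. The difference $S(T)-S(T^\dagger)$ is a sum of independent sub-exponential terms, and the stability condition controls its variance.

## 5. Error analysis of the Gaussian joint MMD minimizer

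Let $G_\sigma(y,y')=\exp(-|y-y'|^2/(2\sigma^2))$. The joint estimator of [17] minimizes the V-statistic
$$\mathcal L^V_\sigma=\frac1{m^2}\sum_{i,j}G_\sigma(y_i,y_j)\langle\xi_T(z_i),\xi_T(z_j)\rangle .$$
Let $\mathcal L^U_\sigma$ be the same sum restricted to $i\ne j$. The analysis in [17] gives the same bound for both, but their true rates differ.

**Theorem 5.1.** Consider Problem 3.1 with $\zeta\le1$, $\alpha=0$, $H\le(\log m)^2$ and $m$ sufficiently large.

1. For $\sigma=\varrho_0^{1/(2\zeta)}$ we have $\mathfrak R(\mathcal L_\sigma^U)\asymp\varrho_0$. This criterion is therefore minimax optimal among all joint criteria.
2. If $K(u,u)$ is constant, as it is for translation-invariant kernels, then
$$\inf_{\sigma>0}\mathfrak R(\mathcal L_\sigma^V)\asymp\varrho_0+m^{-2\zeta/(\zeta+d)} .$$

The diagonal terms reward maps whose output is close to the single observed response. Their relative weight is $1/(m\sigma^d)$, which prevents the use of the optimal bandwidth when $d>2\zeta$.

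## 6. Conclusion

The curse of dimensionality conjectured in [17] holds for every criterion that sees one synthetic response per condition, and Theorem 4.1 gives its exact size. Monotonicity and resampling improve the exponent but leave it dependent on the dimension. A second draw per condition removes that dependence.

Two questions remain open. One is the sharp rate when the density of $y$ may vanish. The other is the sharp rate for $\alpha>0$ under pointwise Hölder smoothness, since our constructions use the $L^2$ form of the smoothness condition.

## Appendix A. Proof of Theorem 4.2

### A.1 Building blocks

In all lower bounds $p\equiv1$. Because $\eta_{\mathcal V}$ is nonatomic, there are measurable $\gamma_0,\gamma_1,\ldots:\mathcal V\to I$ that are independent with law $\lambda$. If a construction uses only $\gamma_0$ and $(\mathcal V,\eta_{\mathcal V})=(I,\lambda)$, we take $\gamma_0(v)=v$.

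For $F$ compactly supported in $(0,1)^d$ and a cell $b$ with lower corner $y_b$, write $F_b(y)=F((y-y_b)/h)$. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$.

Suppose $f$ is a sum of such rescaled functions over $J$ distinct cells. Suppose also that, before rescaling, their derivatives of orders $0,\dots,r$ are bounded by $a$. Then
$$\|\nabla_s^rf\|_{L^2(\mathbb R^d)}\le Ca\sqrt{J/N}\,\min\{1,|s|/h\}^r\le Ca\sqrt{J/N}\,h^{-\zeta}|s|^\zeta . \tag{A.1}$$
Indeed, $\|\nabla_s^rf\|_{L^2}$ is at most $2^r\|f\|_{L^2}$, and also at most $C|s|^r\|D^rf\|_{L^2}$.

For $|t|\le1/2$, let $\pi_t(du)=(1+tu)\lambda(du)$, and let $Q_t:I\to I$ be the increasing map with $Q_t\#\lambda=\pi_t$. It solves $Q_t+t(Q_t^2-1)/2=v$, so $0\le\partial_tQ_t\le1$. With $\mathbf e=\int u\,\phi(u)\lambda(du)$, we get
$$|Q_t-Q_{t'}|\le|t-t'|,\qquad \int\phi\,d\pi_t-\int\phi\,d\pi_{t'}=(t-t')\,\mathbf e. \tag{A.2}$$
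Since $K$ is characteristic, $\mathbf e\ne0$.

### A.2 From one random rival to a model

Use the critical grid, write $\varrho=\varrho_\alpha$, and set $T^\dagger(y,v)=\gamma_0(v)$. Let $J=\lfloor c_0\varrho^\alpha N\rfloor$, where $c_0\le1/32$ is a small constant. By (4.1), $\varrho^\alpha N\ge C_0^2H$. Choosing $C_0\ge2$ large in terms of $c_0$ gives
$$J\ge c_0\varrho^\alpha N/2\ge24H. \tag{A.3}$$

We will construct i.i.d. random maps $T_1,\dots,T_{M-1}$, independent of the data and the noise. Call $T_j$ a *rival* if it satisfies Assumption 3.3 and $D_{\rm AC}(T_j)\ge c\varrho$. The model consists of $T^\dagger$ and the rivals.

Let $E_j$ be the event that $T_j$ is a rival and $\mathcal L(X,W_{T_j})\le\mathcal L(X,W_{T^\dagger})$. For Problem 3.2, replace this inequality by $\bar{\mathcal L}(T_j)\le\bar{\mathcal L}(T^\dagger)+\tau$. If some $E_j$ occurs, then some rival solves the training problem.

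In both constructions, the events $E_j$ are conditionally independent given $Z=(X,W_{T^\dagger})$, with a common conditional probability $q(Z)$. We will show that, for every criterion,
$$\mathbb P(\Omega_{\mathcal L})\ge\frac14,\qquad\text{where }\Omega_{\mathcal L}=\Big\{q(Z)\ge\frac1{16\sqrt M}\Big\}. \tag{A.4}$$

This proves the theorem. Indeed, it gives $\mathbb P(\text{no }E_j\mid\Omega_{\mathcal L})\le e^{-\sqrt M/32}$. The maps are independent of $\Omega_{\mathcal L}$, so
$$\mathbb E\sum_{\mathcal L\in\mathfrak L}\mathbb P(\text{no }E_j\mid\Omega_{\mathcal L},T_1,\dots,T_{M-1})\le e^{-\sqrt M/64}.$$
Fix a realization of the maps for which the sum is at most $e^{-\sqrt M/64}$. For this model and each $\mathcal L\in\mathfrak L$, some $E_j$ occurs with probability at least $\frac14(1-e^{-\sqrt2/64})\ge1/200$.

### A.3 Frozen noise and general $\alpha$

Fix $J$ cells, called *active*, and let $a=\frac12\varrho^{(1-\alpha)/2}$. With independent uniform signs $\omega^j_b$, define
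$$T_j(y,v)=Q_{a\omega_b^j\psi_b(y)}(\gamma_j(v))\qquad\text{if $y$ lies in the active cell $b$},$$
and $T_j=T^\dagger$ elsewhere.

By (A.2), $f_{T_j}=-a\sum_{b\text{ active}}\omega_b^j\psi_b\,\mathbf e$. Moreover $c_0\varrho/8\le a^2J/N\le c_0\varrho/4$. Hence $D_{\rm AC}(T_j)\ge c\varrho$, and smoothness follows from (A.1) and (4.1) when $c_0$ is small. The left side of the stability condition is at most $J/N\le\varrho^\alpha$, so stability holds for $A\ge A_0$. Thus every $T_j$ is a rival.

Let $R$ be the law of $W_{T_1}$ given $Z$. Under $R$, the coordinates in inactive cells equal those of $W_{T^\dagger}$. The blocks of coordinates in active cells are independent, with densities
$$L_b(w)=\frac12\prod_{y_i\in b}(1+a_iw_i)+\frac12\prod_{y_i\in b}(1-a_iw_i),\qquad a_i=a\psi_b(y_i),$$
with respect to $\lambda^{\otimes n_b}$. Let $R'$ be the law obtained by replacing every $L_b$ by $1$. We claim that
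$$-\int\log L_b\le2e\,a^4\,n_b(n_b-1). \tag{A.5}$$

If $n_b\le1$, then $L_b\equiv1$. Otherwise put $x=\sum_{y_i\in b}a_i^2$. The arithmetic–geometric mean inequality gives $L_b\ge\prod(1-a_i^2)^{1/2}\ge e^{-x}$. If $x\ge1$, the left side of (A.5) is therefore at most $x\le x^2$. If $x\le1$, expanding the products and using orthogonality gives
$$-\int\log L_b\le\int\Big(\frac1{L_b}-1\Big)=\int\frac{(L_b-1)^2}{L_b}\le e(\cosh x-1)\le ex^2 .$$
Since $x^2\le a^4n_b^2\le2a^4n_b(n_b-1)$, this proves (A.5).

Summing over the active cells and using (4.1),
$$\mathbb E\,\mathrm{KL}(R'\|R)\le2e\,a^4J\,\frac{m^2}{N^2}\le c_0\varrho^{2-\alpha}\frac{m^2}N\le\frac H{32}.$$
This divergence depends only on $X$. With probability at least $3/4$ it is at most $H/8$.

If $W'\sim R'$, then $(W_{T^\dagger},W')$ is exchangeable given $X$. Hence
$$q'(Z)=R'\{W:\ \mathcal L(X,W)\le\mathcal L(X,W_{T^\dagger})\}$$
satisfies $\mathbb E[q'\mid X]\ge1/2$, and so $\mathbb P(q'\ge1/4\mid X)\ge1/3$.

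With probability at least $1/4$, we thus have both $q'\ge1/4$ and $\mathrm{KL}(R'\|R)\le H/8$. The data processing inequality gives $q'\log(1/q)\le\mathrm{KL}(R'\|R)+\log2$. It follows that $q\ge e^{-H/2}/16$, which is (A.4).

### A.4 Monotone maps and resampled noise

A monotone map cannot switch to an independent noise coordinate. We use instead a smooth, compactly supported version of Example 1.

**Lemma A.1.** There are $t_0\in(0,1]$ and maps $S_{t,w}:I\to I$, jointly $C^\infty$ in $(t,w,v)\in[0,t_0]\times I\times I$, with the following properties.

1. $S_{t,w}$ is a diffeomorphism of $I$ with derivative in $[1/2,2]$, and $S_{0,w}=\mathrm{Id}$.
2. If $v,w$ are independent with law $\lambda$, then $(v,S_{t,w}(v))$ is exchangeable.
3. $S_{t,w}\#\lambda\ne\lambda$ whenever $t>0$ and $|w|\le1/2$.

*Proof.* Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[3/4,\infty)$. With $\vartheta=t\chi(v^2+w^2)$, define
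$$\Theta_t(v,w)=(v\cos\vartheta+w\sin\vartheta,\ v\sin\vartheta-w\cos\vartheta).$$
On each circle centered at the origin this map is a reflection. It equals $(v,-w)$ when $v^2+w^2\ge3/4$. It is therefore an area-preserving involution of $I^2$.

Let $S_{t,w}(v)$ be its first coordinate. Replacing $(v,w)$ by $\Theta_t(v,w)$ preserves the uniform law and swaps the entries of $(v,S_{t,w}(v))$. This proves item 2.

The map $S_{t,w}$ fixes $\pm1$, and its derivative tends to $1$ uniformly as $t\to0$. This gives item 1 for small $t_0$. For $|v|,|w|\le1/2$ the derivative equals $\cos t\neq1$, which gives item 3. ∎

Now let $\alpha=1$. Choose $J$ active cells uniformly at random, and attach to them independent $w_b\sim\lambda$. Set
$$T_1(y,v)=S_{t_0\psi_b(y),\,w_b}(\gamma_0(v))\qquad\text{if $y$ lies in the active cell $b$},$$
and $T_1=T^\dagger$ elsewhere. Then $f_{T_1}=\sum_{b\text{ active}}(F^{w_b})_b$, where
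$$F^w(y)=\int\phi(u)\big(1-\partial_uS^{-1}_{t_0\psi(y),w}(u)\big)\lambda(du).$$

The functions $F^w$ are compactly supported in $(0,1)^d$, and each of their derivatives is bounded uniformly in $w$. Since $J/N\le c_0\varrho$, smoothness follows from (A.1) for small $c_0$.

By item 3 of the lemma and continuity, $\|F^w\|_{L^2}\ge c$ for $|w|\le1/2$. If at least $J/4$ of the $w_b$ lie in $[-1/2,1/2]$, then $D_{\rm AC}(T_1)\ge c\varrho$, and stability holds as before. By Hoeffding's inequality and (A.3), for any set of active cells, $T_1$ fails to be a rival with probability at most $e^{-J/8}\le M^{-3}$.

Call a cell *crowded* if $n_b\ge2$, and let $N_2$ be the number of crowded cells. Since $\mathbb EN_2\le m^2/(2N)$, we have $N_2\le2m^2/N$ with probability at least $3/4$. Fix such data.

By (4.1) and $\varrho\ge C_0H/m$, we have $N\ge C_0m\ge2m$. Hence $N_2\le N/4$, and also $J\le N/2$. The event $O$ that no active cell is crowded has conditional probability
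$$\prod_{i<J}\Big(1-\frac{N_2}{N-i}\Big)\ge e^{-4N_2J/N}\ge e^{-8c_0\varrho m^2/N}\ge M^{-1/4}. \tag{A.6}$$

Condition on $X$ and on a set of active cells for which $O$ holds. Each $w_b$ then affects at most one observation. The pairs $(T^\dagger(y_i,v_i),T_1(y_i,v_i))$ are independent, and each is exchangeable by Lemma A.1. Therefore $(W_{T^\dagger},W_{T_1})$ is exchangeable given $X$ and $O$.

*Frozen noise.* Let $q'(Z)$ be the probability, given $Z$ and $O$, that $\mathcal L(X,W_{T_1})\le\mathcal L(X,W_{T^\dagger})$. The event $O$ is independent of $W_{T^\dagger}$ given $X$. As before, it follows that $\mathbb P(q'\ge1/4\mid X)\ge1/3$. On that event,
$$q\ge M^{-1/4}\big(1/4-M^{-3}\big)\ge M^{-1/4}/8 ,$$
which gives (A.4).

*Resampled noise.* We may assume $\tau=M^{-1/4}$. Exchangeability gives $\mathbb E[\bar{\mathcal L}(T_1)\mid X,O]=\bar{\mathcal L}(T^\dagger)\le1$. By Markov's inequality,
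$$\mathbb P\big(\bar{\mathcal L}(T_1)\le\bar{\mathcal L}(T^\dagger)+\tau\mid X,O\big)\ge\frac\tau{1+\tau}\ge\frac\tau2 .$$
Hence $q\ge M^{-1/4}(\tau/2-M^{-3})\ge M^{-1/2}/4$, and (A.4) holds again. This completes the proof of Theorem 4.2. ∎

## Appendix B. Proof of Theorem 4.3

### B.1 Two concentration lemmas

**Lemma B.1.** Let $z_1,\dots,z_n$ be i.i.d. with $n\ge2$, and let $\ell=\lfloor n/2\rfloor$. Let $\Phi$ be symmetric with $|\Phi|\le B$. Put $\Phi_1(z)=\mathbb E\Phi(z,z_2)$, and let $U$ be the average of $\Phi(z_i,z_j)$ over $i\ne j$. For $|\theta|\le1/(16B)$,
$$\log\mathbb E\,e^{\theta\ell(U-\mathbb E\Phi)}\le\theta^2\big(2\ell\|\Phi_1\|_\infty^2+64\,\mathbb E\Phi^2\big).$$

*Proof.* The statistic $U$ is the average, over permutations of the sample, of $\tilde U=\ell^{-2}\sum_{i\le\ell<j\le2\ell}\Phi(z_i,z_j)$. By Jensen's inequality it suffices to treat $\tilde U$. Write $\ell(\tilde U-\mathbb E\Phi)=Y_1+Y_2$, where
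$$Y_1=\sum_{i\le2\ell}(\Phi_1(z_i)-\mathbb E\Phi),\qquad Y_2=\frac1\ell\sum_{i\le\ell<j\le2\ell}\big(\Phi(z_i,z_j)-\Phi_1(z_i)-\Phi_1(z_j)+\mathbb E\Phi\big).$$
Hoeffding's lemma gives $\mathbb Ee^{2\theta Y_1}\le\exp(4\theta^2\ell\|\Phi_1\|^2_\infty)$.

Symmetrizing in each half of the sample gives $\mathbb Ee^{2\theta Y_2}\le\mathbb Ee^{\varepsilon^\top R\varepsilon'}$. Here $\varepsilon,\varepsilon'$ are independent vectors of uniform signs and $R_{ij}=8\theta\Phi(z_i,z_{\ell+j})/\ell$, so that $\|R\|_F^2\le1/4$.

Since $\cosh x\le e^{x^2/2}$, replacing the signs by standard Gaussians can only increase the expectation. Given $R$, the Gaussian expectation is
$$\det(\mathrm{Id}-R^\top R)^{-1/2}\le e^{\|R\|_F^2}\le1+2\|R\|_F^2 .$$
Thus $\mathbb Ee^{2\theta Y_2}\le\exp(128\theta^2\mathbb E\Phi^2)$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma B.2.** Let $m_*=\min\{m,m^2/N\}$. For deterministic $\beta_b\in[0,1]$ with mean $\bar\beta=N^{-1}\sum_b\beta_b$, each of the two inequalities
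$$c\,m_*\bar\beta-x\le\sum_b\ell_b\beta_b\le C\,m_*\bar\beta+x$$
holds with probability at least $1-e^{-x}$.

*Proof.* The count $n_b$ is binomial with mean $\mu\asymp m/N$, and $\mu\wedge\mu^2\asymp m_*/N$. By (F2) and Markov's inequality, it suffices to show that for $\theta\in[0,1]$,
$$\mathbb Ee^{\theta\ell_b}\le e^{C\theta(\mu\wedge\mu^2)},\qquad\mathbb Ee^{-\theta\ell_b}\le e^{-c\theta(\mu\wedge\mu^2)} .$$

For the first bound, if $\mu\ge1$, then $\mathbb Ee^{\theta\ell_b}\le\exp(\mu(e^\theta-1))\le e^{2\theta\mu}$. If $\mu\le1$, convexity and $\mathbb P(n_b=j)\le\mu^j/j!$ give
$$\mathbb Ee^{\theta\ell_b}\le1+\theta\sum_{j\ge2}e^{j/2}\mu^j/j!\le1+C\theta\mu^2 .$$

For the second bound, if $\mu\ge4$, then $\ell_b\ge(n_b-1)/2$ gives $\mathbb Ee^{-\theta\ell_b}\le e^{\theta/2-\theta\mu/4}\le e^{-\theta\mu/8}$. If $\mu\le4$, comparison with a binomial variable of mean $\mu/8$ shows that $\mathbb P(n_b\ge2)\ge c\mu^2$. Hence $\mathbb Ee^{-\theta\ell_b}\le1-(1-e^{-\theta})c\mu^2$, which suffices. ∎

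### B.2 The oracle inequality

We may assume $\tau\le1$, since $D_{\rm AC}\le4$. Fix $T\in\mathcal T$ and write $D=D_{\rm AC}(T)$.

Condition on the cell of every $y_i$. The observations remain independent, and those in cell $b$ have the law of $z$ given $y\in b$. Let $\mathbb E_b$ denote expectation under this law. The contribution of cell $b$ to $S(T)-S(T^\dagger)$ is $\ell_b$ times the U-statistic with kernel
$$\Phi(z,z')=P_b(y)\cdot P_b(y')\big(\langle\xi_T(z),\xi_T(z')\rangle-\langle\xi_{T^\dagger}(z),\xi_{T^\dagger}(z')\rangle\big).$$
Define
$$\mu_b=\mathbb E_b[P_b(y)\otimes\xi_T(z)]=\frac1{\nu_{\mathcal Y}(b)}\int_bP_b\otimes f_T\,dy,\qquad a_b=\|\mu_b\|^2\le C .$$
Since $\mathbb E[\xi_{T^\dagger}\mid y]=0$, we have $\Phi_1(z)=\langle P_b(y)\otimes\xi_T(z),\mu_b\rangle$. Hence $\mathbb E_b\Phi=a_b$ and $\|\Phi_1\|_\infty^2\le Ca_b$.

Put $\delta(z)=\|T(y,v)-T^\dagger(y,v)\|\wedge1$ and $s_b=\mathbb E_b\delta^2$. Expanding the inner products in values of the bounded Lipschitz kernel $K$ gives
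$$|\Phi(z,z')|\le C(\delta(z)+\delta(z')). \tag{B.1}$$
In particular $\mathbb E_b\Phi^2\le Cs_b$.

Let $\bar a$ and $\bar s$ be the averages of $a_b$ and $s_b$ over all cells. We have $\|\Pi f_T\|^2_{L^2(b)}=N\nu_{\mathcal Y}(b)^2a_b$, so $\bar a\asymp\|\Pi f_T\|_{L^2}^2$. By (F1), $\|f_T-\Pi f_T\|^2_{L^2}\le Ch^{2\zeta}$. Also $\|f_T\|^2_{L^2}\asymp D$. Together with stability, these facts give
$$cD-Ch^{2\zeta}\le\bar a\le CD,\qquad\bar s\le CD^\alpha. \tag{B.2}$$

Set $\Sigma_1=\sum_b\ell_ba_b$ and $\Sigma_2=\sum_{b:\,n_b\ge2}s_b$. Multiply the bounds of Lemma B.1 over the cells and apply Chernoff's method. With probability at least $1-2e^{-x}$,
$$|S(T)-S(T^\dagger)-\Sigma_1|\le C\sqrt{x(\Sigma_1+\Sigma_2)}+Cx\le\tfrac12\Sigma_1+C\sqrt{x\Sigma_2}+Cx. \tag{B.3}$$

Now remove the conditioning. Note that $\Sigma_2\le\min\{N\bar s,\sum_b\ell_bs_b\}$. By Lemma B.2, with probability at least $1-4e^{-x}$,
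$$cm_*\bar a-Cx\le\Sigma_1\le Cm_*\bar a+Cx,\qquad\Sigma_2\le C(N\wedge m_*)\bar s+Cx,\qquad\sum_b\ell_b\le Cm_*+x. \tag{B.4}$$

Take $x=H+t+2$. Then (B.3) and (B.4) hold for all $T\in\mathcal T$ with probability at least $1-e^{-t}$. Whether $N\le m$ or $N\ge m$, we have $(N\wedge m_*)/m_*^2=N/m^2$. Combining (B.2)–(B.4) therefore yields
$$cD-C\varepsilon_T\le\frac{S(T)-S(T^\dagger)}{m_*}\le CD+C\varepsilon_T,\qquad\varepsilon_T=h^{2\zeta}+\frac x{m_*}+\sqrt{\frac{xN}{m^2}D^\alpha}.$$

By (4.1), $xN/m^2\le C(1+t)\varrho_\alpha^{2-\alpha}$. In addition, $x/m_*\le x/m+xN/m^2$. Put $\mathfrak r=(1+t)(H/m+\varrho_\alpha)$. Young's inequality gives $\varepsilon_T\le\epsilon D+C_\epsilon\mathfrak r$ for every $\epsilon>0$. Taking $\epsilon$ small, we obtain
$$cD_{\rm AC}(T)-C\mathfrak r\le\frac{S(T)-S(T^\dagger)}{m_*}\le CD_{\rm AC}(T)+C\mathfrak r\qquad\text{for all }T\in\mathcal T .$$
Finally, $S(\widehat T)\le S(T)+\tau(Cm_*+x)$ for every $T\in\mathcal T$. This proves the first claim.

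In each term of $S(T)$, the two noise variables are independent. Averaging over the noise therefore replaces $\xi_T(z)$ by $\phi(u)-g_T(y)$. The same argument applies, and (B.1) now holds with $\delta(z)=\|\Delta_T(y)\|$. Since $\mathbb E\delta^2=D$, the bound (B.2) holds with $\alpha=1$ and no stability condition. ∎

## Appendix C. Proof of Theorem 4.1

### C.1 Upper bounds

Parts 1 and 3 follow by integrating the tail bound of Theorem 4.3. For part 3 we rescale $\mathcal L^\star$ affinely into $[0,1]$, which changes $\tau$ by a constant factor.

For part 2, fix $y$. Let $F$ and $F_T$ be the distribution functions of the true and generated conditionals. Since $K(u,u')=\langle\mathbf 1_{[-1,u]},\mathbf 1_{[-1,u']}\rangle_{L^2(\lambda)}$, their squared MMD is $\frac12\int_I(F_T-F)^2du$. Let $\mathcal B\subset I\times[0,1]$ be the region between the two graphs. Integrating vertically and horizontally gives
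$$\int_I(F_T-F)^2du=2\iint_{\mathcal B}|t-F(u)|\,du\,dt,\qquad\int_0^1(F_T^{-1}-F^{-1})^2dt=2\iint_{\mathcal B}|F^{-1}(t)-u|\,du\,dt .$$
The function $F$ is bi-Lipschitz, so these two quantities are comparable. By monotonicity, the second equals both $W_2^2$ and $\int|T-T^\dagger|^2d\lambda$. Hence stability holds with $\alpha=1$, the two losses are comparable, and Theorem 4.3 applies.

### C.2 Lower bounds

Take $\alpha=1$ in parts 2 and 3. If $\varrho_\alpha\ge C_0H/m$, Theorem 4.2 gives the result. It remains to prove the lower bound $cH/m$, which is a standard packing argument.

Use the grid with $1/h=\lceil(16H)^{1/d}\rceil$. By (F4), there are $M$ sign vectors $\omega$ with pairwise Hamming distances at least $N/8$. Put $a^2=c_1H/m$, with $c_1$ small, and
$$t_\omega=a\sum_b\omega_b\psi_b,\qquad T_\omega(y,v)=Q_{t_\omega(y)}(\gamma_0(v)).$$
These $M$ maps form the model, and any of them may be the exact map.

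Since $H\le m^{d/(2\zeta+d)}$, we have $a^2\le Cc_1h^{2\zeta}$. Smoothness then follows from (A.1). By (A.2), stability holds for $A\ge A_0$, and every wrong map has error at least $ca^2$. In the setting of part 2, the maps are increasing and the conditional densities lie in $[1/2,3/2]$.

The laws of the data have pairwise relative entropies at most $Cma^2\le H/100$. We apply Fano's inequality when $M\ge3$ and Pinsker's inequality when $M=2$. For any selection rule, some target then makes it choose a wrong map with probability at least $1/3$. Its expected error is at least $cH/m$. ∎

## Appendix D. Proof of Theorem 5.1

### D.1 Decomposition and upper bounds

Let $N_\sigma=\max\{1,\sigma^{-d}\}$ and $\Gamma=N_\sigma G_\sigma$, and write $(\Gamma f)(y)=\int_{\mathcal Y}\Gamma(y,y')f(y')\,dy'$. Uniformly in $\sigma>0$ and $y\in\mathcal Y$,
$$\int_{\mathcal Y}\Gamma(y,y')\,dy'\asymp1,\qquad\int_{\mathcal Y}\Gamma(y,y')^2\,dy'\asymp N_\sigma .$$
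Let $U(T)$ be the average of $\Gamma(y_i,y_j)\langle\xi_T(z_i),\xi_T(z_j)\rangle$ over $i\ne j$. Up to positive factors, the two criteria are $U(T)$ and
$$V(T)=U(T)+\frac{N_\sigma}{m-1}B(T),\qquad B(T)=\frac1m\sum_i\|\xi_T(z_i)\|^2 .$$

Write the Hoeffding decomposition as $U=\mathbb EU+U_1+U_2$. The linear term $U_1$ is twice the centered average of $\langle\xi_T(z_i),(\Gamma f_T)(y_i)\rangle$. These summands are bounded and have second moment at most $CD_{\rm AC}(T)$. The kernel of $U_2$ has operator norm at most $C$, by Schur's test. Bernstein's inequality and (F3) give, with probability at least $1-Ce^{-x}$,
$$|U_1|\le C\sqrt{\frac{xD_{\rm AC}(T)}m}+\frac{Cx}m,\qquad|U_2|\le C\Big(\frac{\sqrt{N_\sigma x}}m+\frac xm+\frac{\sqrt{N_\sigma}\,x^{3/2}}{m^{3/2}}+\frac{N_\sigma x^2}{m^2}\Big). \tag{D.1}$$

As in the increment identity of [17],
$$\mathbb EU(T)=\iint_{\mathcal Y^2}\Gamma(y,y')\Big(\|f_T(y)\|^2-\tfrac12\|f_T(y)-f_T(y')\|^2\Big)dy\,dy' .$$
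For $\sigma\le1$, this lies between $cD_{\rm AC}(T)-C\sigma^{2\zeta}$ and $CD_{\rm AC}(T)$.

Suppose $\varrho_0^{1/(2\zeta)}\le\sigma\le1$, so that $\sqrt{N_\sigma H}/m\le\varrho_0$. Take $x=H+t$ and recall that $H\le(\log m)^2$. With probability at least $1-Ce^{-t}$, every $T\in\mathcal T$ satisfies
$$cD_{\rm AC}(T)-C\sigma^{2\zeta}-C(1+t)^2\varrho_0\le U(T)\le CD_{\rm AC}(T)+C(1+t)^2\varrho_0. \tag{D.2}$$
This gives the upper bound in part 1. The lower bound in part 1 follows from Theorem 4.1.

If $K(u,u)$ is constant, then
$$\mathbb EB(T)-\mathbb EB(T^\dagger)=2\int\langle g_{T^\dagger},\Delta_T\rangle\,d\nu_{\mathcal Y}. \tag{D.3}$$
The absolute value of the right side is at most $2\sqrt{D_{\rm AC}(T)}$. By Hoeffding's inequality, $|B(T)-\mathbb EB(T)|\le C\sqrt{x/m}$ for all $T\in\mathcal T$ with probability at least $1-2e^{-t}$. Insert these bounds and (D.2) into $V(\widehat T)\le V(T^\dagger)$. Young's inequality gives
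$$D_{\rm AC}(\widehat T)\le C\big(\sigma^{2\zeta}+N_\sigma^2/m^2+(1+t)^2\varrho_0\big).$$
The choice $\sigma=\max\{\varrho_0^{1/(2\zeta)},m^{-1/(\zeta+d)}\}$ proves the upper bound in part 2.

### D.2 Lower bound for the V-statistic

Theorem 4.1 supplies the term $\varrho_0$, which dominates up to a constant when $d\le2\zeta$. Assume $d>2\zeta$, so that
$$\delta=\frac1{\zeta+d}-\frac2{3d}>0 .$$
Fix an integer $k\ge\max\{2d,2/\delta\}$. Use the grid with $1/h=\lceil m^{1/(\zeta+d)}\rceil$, and define the oscillating function $\Psi=h^k\partial_1^k\sum_b\psi_b$. Rescaling and integration by parts give
$$\int\Psi=0,\qquad\|\Psi\|_{L^2}\asymp1,\qquad\Big|\int\psi\Psi\Big|\le Ch^k,\qquad\|\Gamma\Psi\|_\infty\le C(h/\sigma)^k .$$

By (A.2), we can choose $t_*\in\{0,1/4\}$ such that $\kappa=\langle\int\phi\,d\pi_{t_*},\mathbf e\rangle\ne0$. Consider the model with the two maps
$$T^\dagger(y,v)=Q_{t_*}(\gamma_0(v)),\qquad T(y,v)=Q_{t_*+s(y)}(\gamma_1(v)),\qquad s=\operatorname{sign}(\kappa)\,\beta\psi+\epsilon\Psi .$$
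We will choose $0\le\beta\le c_2$ and $0\le\epsilon\le c_2h^\zeta$ with $\max\{\beta,\epsilon\}\ge c_2h^\zeta$. For small $c_2$ we have $|s|\le1/4$, and smoothness follows from (A.1) applied to each summand. For large $m$,
$$D_{\rm AC}(T)\ge ch^{2\zeta}\ge cm^{-2\zeta/(\zeta+d)} .$$

It remains to show that $\Xi=V(T)-V(T^\dagger)$ is negative with probability at least $c$, for every $\sigma$. By (D.3) and the positive semidefiniteness of $\Gamma$,
$$\mathbb E\Xi\le C\beta^2+C\epsilon^2(h/\sigma)^k-c\beta N_\sigma/m. \tag{D.4}$$
Let $C_2$ be a large constant, chosen after $c_2$.

*Case 1: $N_\sigma\ge C_2m^{2/3}$.* Take $\beta=c_2\min\{1,N_\sigma/m\}$, and note that $N_\sigma/m\ge h^\zeta(h/\sigma)^d$.

- If $\sigma\le h$, take $\epsilon=0$. Then $\beta\ge c_2h^\zeta$.
- If $\sigma>h$, take $\epsilon=c_2h^\zeta$. Then $\epsilon^2(h/\sigma)^k\le\beta^2$, because $k\ge2d$.

In both situations $\|\Gamma s\|_\infty\le C\beta$. For small $c_2$, (D.4) gives $\mathbb E\Xi\le-c\beta N_\sigma/m$. Bounding the variances of $U_1$, $U_2$ and $B$ in turn,
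$$\operatorname{Var}\Xi\le C\Big(\frac{\beta^2}m+\frac{N_\sigma}{m^2}+\frac{N_\sigma^2}{m^3}\Big).$$
Hence $\operatorname{Var}\Xi/(\mathbb E\Xi)^2\le C(m^2/N_\sigma^3+1/m)$, which is at most $1/2$ for large $C_2$ and $m$. Chebyshev's inequality gives $\mathbb P(\Xi<0)\ge1/2$.

*Case 2: $N_\sigma<C_2m^{2/3}$.* Take $\beta=0$ and $\epsilon=c_2h^\zeta$. Now $h/\sigma\le Cm^{-\delta}$, so $|\mathbb E\Xi|$ and $|U_1|$ are at most $Cm^{-2}$.

Put $\varsigma=\sqrt{N_\sigma}/m\ge1/m$. For large $m$ we have $N_\sigma\le m$. Integrating the bound on $U_2$ in (D.1), and applying Hoeffding's inequality to $B$, gives $\|\Xi\|_{L^4}\le C\varsigma$.

For a matching lower bound on the variance, condition on $(y_i,u_i,\gamma_1(v_i))_{i\le m}$. This fixes $V(T)$. The statistic $V(T^\dagger)$ becomes a function of the i.i.d. variables $w_i=Q_{t_*}(\gamma_0(v_i))$. Its second-order Hoeffding component is
$$\frac2{m(m-1)}\sum_{i<j}\Gamma(y_i,y_j)\,\big\langle\phi(w_i)-\mathbb E\phi(w_1),\ \phi(w_j)-\mathbb E\phi(w_1)\big\rangle .$$
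The summands are orthogonal. Since $K$ is characteristic, the covariance operator of $\phi(w_1)$ is nonzero. Hence $\operatorname{Var}\Xi\ge c\,\mathbb E\Gamma(y_1,y_2)^2/m^2\ge c\varsigma^2$.

Hölder's inequality now gives $\|\Xi\|_{L^1}\ge\|\Xi\|_{L^2}^3/\|\Xi\|_{L^4}^2\ge c\varsigma$. For large $m$, the negative part therefore satisfies $\mathbb E\Xi^-=(\|\Xi\|_{L^1}-\mathbb E\Xi)/2\ge c\varsigma$. By the Cauchy–Schwarz inequality,
$$\mathbb P(\Xi<0)\ge\frac{(\mathbb E\Xi^-)^2}{\mathbb E\Xi^2}\ge c .$$
This completes the proof of Theorem 5.1. ∎
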